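# Exact Sharpness-Aware Federated Learning via Personalized Momentum and Client Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

FedWMSAM (Li et al., 2025) computes its sharpness-aware perturbation from a personalized momentum, and its analysis charges that perturbation as a variance, $\sigma_\rho^2=\sigma^2+L^2\rho^2$. We ask for which objective this accounting is correct. It fails for the training loss. It can be made correct for the *exact* min–max objective $F$, the average of the clients' worst-case losses over a ball of radius $\rho$, provided the clients disagree enough.

We show that FedWMSAM's correction terms solve the nonconcave inner maximizations. Under a heterogeneity margin and with exact gradients, the method reaches stationarity of $F$ at a fixed radius, with no error floor. A clipped and debiased variant needs no margin. It attains the rate announced by Li et al., up to a logarithm, down to the level $\frac2N\sum_i\sqrt{(L^2\rho^2-\|\nabla f_i\|^2/4)_+}$, with an arbitrarily small loss in $L$. Improving this level by more than a factor of two requires exponentially many queries. Exact sharpness-aware minimization thus becomes tractable when the client gradient norms cross $2L\rho$.

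## 1 Introduction

Federated learning trains one model on losses $f_1,\dots,f_N$ held by separate clients. Sharpness-aware minimization (SAM) [2] seeks models whose loss stays low throughout a neighborhood. Its federated form [3] is posed as the minimization of
$$F(x)=\frac1N\sum_{i=1}^NF_i(x),\qquad F_i(x)=\max_{\|\delta\|\le\rho}f_i(x+\delta).\tag{1}$$
The inner problems are nonconcave. Algorithms therefore replace them by one ascent step, and analyses measure the gradient of the plain loss $f=\frac1N\sum_if_i$. At a fixed radius, these bounds stop at an error floor [4, 5, 6].

FedWMSAM [1] comes with a bound that has no floor. For $R$ rounds, $S$ clients per round, $K$ local steps and initial gap $\Delta$, it reads
$$\frac1R\sum_{r<R}\mathbb E\|\nabla f(x^r)\|^2\lesssim\sqrt{\frac{L\Delta\sigma_\rho^2}{SKR}}+\frac{L\Delta}{R}\Big(1+\frac{N^{2/3}}S\Big).\tag{2}$$
The derivation averages the shift $\nabla f_i(x+\delta)-\nabla f_i(x)$ as though it were centered noise. It is not centered, and (2) fails (Example 1).

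The algorithm nevertheless contains an unusual loop. A client's correction term stores gradients taken at *perturbed* points. Through the personalized momentum, that term then steers the *next* perturbation. This raises our question:

> *What does this loop minimize, and is there an objective for which the perturbation really costs only variance?*

Our contributions are the following.

- **Mechanism.** The loop is a fixed-point iteration for the exact inner problems in (1). Under a heterogeneity margin, FedWMSAM minimizes $F$, with one gradient per step, client sampling and its adaptive momentum weight (Theorem 1).
- **Method & Efficiency.** Clipping the perturbation and randomizing the number of local steps yields the rate (2) for $F$, up to a logarithm, whenever the margin exceeds $2L\rho$. Without a margin, an explicit residual remains (Theorem 2).
- **Theory.** That residual is optimal within a factor of two among algorithms that make subexponentially many queries. The threshold $2L\rho$ is exact, and it becomes $L\rho$ for convex clients (Theorem 3 and Proposition 1).

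## 2 Related Work

### 2.1 Heterogeneous Federated Learning

SCAFFOLD [7] cancels client drift with control variates. That literature treats differences between client gradients as an obstacle. Here they are a resource: they keep each client's inner problem nearly linear even where the global gradient vanishes.

### 2.2 Momentum-Based Federated Learning

Cheng et al. [8] add momentum to SCAFFOLD and obtain the form of rate (2) at $\rho=0$. Our outer analysis follows their plan of tracking the momentum error and the correction error together. The new difficulty is that both errors feed back into the perturbation.

### 2.3 SAM-Based Federated Learning

Fixed-radius SAM has stationarity floors for $f$ [4, 5]. Recent federated rates shrink $\rho$ with the horizon [6, 9], and Sun and Tao [6] note that their result leaves fixed-radius guarantees for a robust objective unaddressed. Objective (1) is the client-level form of $m$-sharpness [10]. General nonconcave min–max problems can be solved when the radius shrinks with the target accuracy [11].

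The closest earlier work concerns a *single* problem on a ball. The sufficient condition $\|\nabla f\|>2L\rho$ goes back to Polyak's local programming [12]. Balashov, Polyak and Tremba [13] prove linear convergence of full-step Frank–Wolfe for such approximately linear objectives. For one loss, this condition fails at every stationary point of its worst-case loss, where $\|\nabla f\|\le L\rho$. With heterogeneous clients it can hold there.

We borrow three further tools: penalizing an inner problem to make it concave [14], multilevel debiasing [15, 16], and hiding a random direction from an oracle algorithm (see, e.g., [17]).

## 3 Preliminaries

### 3.1 Federated Learning

We use the two assumptions of [1].

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $f$ is bounded below.

**Assumption 2.** Stochastic gradients $\nabla f_i(x;\xi)$ use independent samples, are unbiased, and have variance at most $\sigma^2$.

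Round $r$ samples a uniform set $\mathcal P_r$ of $S$ clients. We put $\Delta=F(x^0)-\inf F+L\rho^2$. The symbol $\lesssim$ hides universal constants.

### 3.2 Momentum Method

The pseudocode of [1] measures momentum sometimes as a displacement and sometimes as a gradient. We use the recursion analyzed in its appendix, with the perturbation of its Algorithm 1 converted to the same units.

The server holds a model $x$, a momentum $g$ with $g^0=0$, and corrections $c_i$ with mean $\bar c$. Given a weight $\alpha\in(0,1)$, client $i$ receives the personalized momentum $m_i=g-\frac{\alpha}{1-\alpha}(c_i-\bar c)$. It sets $y_0=x$ and, for $0\le b<K$, computes
$$\hat y_b=x-b\eta m_i,\qquad G_b=\nabla f_i\big(y_b+\rho\,\mathrm n(\hat y_b-y_b);\xi_b\big),\qquad y_{b+1}=y_b-\eta\big(\alpha G_b+(1-\alpha)m_i\big).\tag{3}$$
Here $\mathrm n(w)=w/\|w\|$, and $\mathrm n(0)$ is any vector of norm at most one.

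Write $\bar G_b=\frac1b\sum_{j<b}G_j$ and $\hat h_i=\bar G_K$. The server averages the scaled displacements $(x-y_K)/(\eta K)$, which gives
$$g^{r+1}=\frac1S\sum_{i\in\mathcal P_r}\big(\alpha\hat h_i+(1-\alpha)m_i\big),\qquad x^{r+1}=x^r-\gamma g^{r+1},\qquad c_i\leftarrow\hat h_i\ \ (i\in\mathcal P_r).\tag{4}$$
The cosine rule of [1] chooses $\alpha_r\in[0.1,0.9]$ from earlier rounds.

At $b=0$ the direction in (3) is $0/0$, which [1] leaves unspecified. We allow any choice, and call $\mathrm n(c_i-\bar c)$ the *warm start*.

### 3.3 SAM Method

By Clarke's theorem on pointwise maxima [18, Theorem 2.1], $\partial F_i(x)$ is the convex hull of the gradients $\nabla f_i(x+\delta)$ over maximizers $\delta$. These functions are regular, so $\partial F=\frac1N\sum_i\partial F_i$. In particular, every $v\in\partial F(x)$ satisfies $\|v-\nabla f(x)\|\le L\rho$.

We write $\|\partial F(x)\|$ for the *largest* norm of a subgradient. Our upper bounds control this quantity, while our lower bound applies even to the smallest subgradient.

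### 3.4 Motivation

Near a solution the global gradient is small, but the client gradients need not be. We measure this in two ways. The **heterogeneity margin** is
$$\zeta=\inf_x\min_i\max\{\|\nabla f(x)\|,\|\nabla f_i(x)\|\}.$$
It is large when no point is nearly stationary for both the population and one client. For $M\ge L$, the pointwise **heterogeneity deficit** is
$$\Psi_M(x)=\frac1N\sum_i\psi_M(\|\nabla f_i(x)\|),\qquad \psi_M(t)=\sqrt{(M^2\rho^2-t^2/4)_+}.$$

## 4 Method

### 4.1 Methodology

**(a) The perturbation follows accumulated gradients.** Summing (3) gives, for $b\ge1$,
$$\hat y_b-y_b=\frac{\eta\alpha b}{1-\alpha}\,w_b,\qquad w_b=(1-\alpha)(\bar G_b-g)+\alpha(c_i-\bar c).\tag{5}$$
The global terms $g$ and $\bar c$ are subtracted, and they vanish at rest. What remains is an average of the client's own perturbed gradients.

**(b) The correction closes the loop.** With the warm start and exact gradients, the state is at rest whenever $g=\bar c=0$ and
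$$c_i=\nabla f_i\big(x+\rho\,c_i/\|c_i\|\big)\quad\text{for all }i.$$
This is the first-order condition of the exact inner problem. Ordinary SAM takes only one step toward solving it.

**(c) Clipping extends the loop to all clients.** For $M>L$, let
$$T(c)=\frac{\rho\,c}{\max\{\|c\|,M\rho\}}.$$
The map $c\mapsto\nabla f_i(x+T(c))$ is always a contraction. We will show that its fixed point is within $2\psi_M(\|\nabla f_i(x)\|)$ of every subgradient of $F_i$.

### 4.2 Proposed Algorithm

Fix $M\in(L,2L]$ and put $\mu=1-L/M$. The server runs (4) with constant $\alpha$, and initializes each $c_i$ by one call of the following routine at $x^0$.

**Algorithm 1 (client $i$, input $x$).**

1. Draw $j\in\{0,\dots,J\}$, with $\Pr(j=k)=2^{-k}$ for $1\le k\le J$.
2. Set $z_1=\nabla f_i(x;\xi_0)$. For $1\le b<2^jK$, set
$$z_{b+1}=z_b+\frac{\nabla f_i(x+T(z_b);\xi_b)-z_b}{1+\mu b}.$$
3. Return $\hat h_i=z_K+2^j(z_{2^jK}-z_{2^{j-1}K})$ if $j\ge1$, and $\hat h_i=z_K$ otherwise.

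A call uploads one vector and uses at most $(J+1)K$ gradients in expectation.

### 4.3 Convergence Analysis

Assumptions 1 and 2 hold throughout, and all proofs are in Appendix A. The first result concerns FedWMSAM itself.

**Theorem 1.** *There is a universal $c_0>0$ with the following property. Suppose $\zeta\ge40L\rho$. Run (3)–(4) from $c_i^0=\nabla f_i(x^0;\xi)$, with weights $\alpha_r\in[a,9a]\cap(0,1)$ chosen from the past, where $a>0$. Let $\eta KL\le1/200$ and $\gamma L\le c_0\min\{a,S/N\}$. Then*
$$\frac1R\sum_{r<R}\mathbb E\|\partial F(x^r)\|^2\lesssim\frac{\Delta}{\gamma R}+\frac{N\sigma_\rho^2}{SR}+\frac{\tilde\sigma^2}K,$$
*where $\tilde\sigma=\sigma$ for the warm start and $\tilde\sigma=\sigma+2L\rho$ for any other first perturbation.*

The cosine rule is the case $a=0.1$. With exact gradients and the warm start, the bound tends to zero for fixed $\rho$ and any $K$.

The next result needs no margin.

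**Theorem 2.** *Let $R\ge N/S$, and run Algorithm 1 with*
$$J=\Big\lceil\log_2\Big(2+\frac{R\sigma_\rho^2}{\mu KL\Delta}\Big)\Big\rceil,\qquad\alpha=\min\Big\{\frac12,\frac S{N^{2/3}},\sqrt{\frac{\mu L\Delta SK}{J\sigma_\rho^2R}}\Big\},\qquad\gamma=\frac{\alpha\mu}{12L}.$$
*Then*
$$\frac1R\sum_{r<R}\mathbb E\Big[\big(\|\partial F(x^r)\|-2\Psi_M(x^r)\big)_+^2\Big]\lesssim\sqrt{\frac{JL\Delta\sigma_\rho^2}{\mu^3SKR}}+\frac{L\Delta}{\mu R}\Big(1+\frac{N^{2/3}}S\Big).$$
*If $\zeta\ge2M\rho$, the same bound holds for $\frac1R\sum_{r<R}\mathbb E\|\partial F(x^r)\|^2$.*

The deficit cannot be removed. In the lower bound, one query returns the exact values and gradients of all clients at a chosen point.

**Theorem 3.** *For each $\epsilon\in(0,1/2]$ there are $N_0$ and $c>0$ with the following property. Let $N\ge N_0$, $d\ge2N$ and $\zeta_1,\dots,\zeta_N\in[0,2L\rho]$. There is a distribution over $L$-smooth clients with $\|\nabla f_i(0)\|=\zeta_i$, strongly convex average $f$, and $\Delta\le4L\rho^2$ at $x^0=0$, such that the following holds.*

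*For any randomized algorithm making at most $e^{cd}$ queries, with probability at least $1-4e^{-cd}$, every $x$ within distance $c\rho$ of the output satisfies:*

1. *Every $v\in\partial F(x)$ has $\|v\|\ge\frac1{\sqrt2N}\sum_i\psi_L(\zeta_i)-\epsilon L\rho$. The factor $1/\sqrt2$ can be dropped if the $\zeta_i$ are equal.*
2. *If $\|\nabla f(x)\|\le L\rho/\epsilon$, then $\|\nabla f_i(x)\|\ge\zeta_i-\epsilon L\rho$ for all but an $\epsilon$ fraction of clients.*

**Corollary 1.** *Let $\omega\ge0$ be bounded and nonincreasing. Suppose that for every $\epsilon'>0$ some algorithm uses a number of queries polynomial in $d,N,\Delta/(L\rho^2)$ and returns, on every instance and with probability at least $1/2$, a point with*
$$\operatorname{dist}(0,\partial F(x))\le\epsilon'+\frac1N\sum_i\omega(\|\nabla f_i(x)\|).$$
*Then $\omega\ge\psi_L$. Conversely, $\omega=2\psi_L$ is attainable.*

The attainable residual therefore vanishes exactly when the client gradient norms reach $2L\rho$, and it grows like a square root below that threshold.

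**Proposition 1.** *For convex clients the threshold is $L\rho$. The first bound of Theorem 2 holds with $2\Psi_M(x)$ replaced by $2L\rho$ times the fraction of clients with $\|\nabla f_i(x)\|<M\rho$. Theorem 3 holds with convex clients, $\zeta_i\in[0,L\rho]$, and $\sqrt{L^2\rho^2-\zeta_i^2}$ in place of $\psi_L(\zeta_i)$.*

## 5 Examples

**Example 1: FedWMSAM follows the client-wise objective.** On $\mathbb R$, take
$$f_1=\tfrac L2x^2+Zx,\qquad f_2=-Zx,\qquad Z=120L\rho,\qquad\sigma=0.$$
Then $f=\frac L4x^2$. Both $f$ and the shared-perturbation objective $\max_{|\delta|\le\rho}f(x+\delta)$ are minimized at $0$.

Since $f_1'=2f'+Z$, we have $\zeta\ge Z/3=40L\rho$. Also $F'(x)=\frac L2(x+\rho)$ for $x>-Z/L$ and $F'(x)=\frac L2(x-\rho)$ for $x<-Z/L$. Every subgradient therefore has size at least $\frac L2|x+\rho|$.

With the warm start, Theorem 1 gives $\frac1R\sum_r\mathbb E|x^r+\rho|^2\to0$, and so
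$$\frac1R\sum_{r<R}\mathbb E|f'(x^r)|^2\to\frac{L^2\rho^2}4 .$$
For any other first perturbation, a large fixed $K$ keeps the lower limit above $L^2\rho^2/8$. This covers both the cosine rule and the scaling $\alpha\asymp R^{-1/2}$, $\gamma\asymp\alpha/L$ behind (2). Hence (2) fails at fixed $\rho$.

**Example 2: one ascent step is not exact.** On $\mathbb R^2$, let $Z>2L\rho$ and
$$f_1=Zx_1+\tfrac L4(x_1+x_2)^2,\qquad f_2=-\langle v,x\rangle,\qquad v=\big(Z+\tfrac{L\rho}2,\tfrac{L\rho}2\big).$$
The ordinary SAM gradients at $0$ are $v$ and $-v$, so they cancel.

The exact maximizer $\delta$ for $f_1$ is unique (Lemma 1), lies on the sphere, and is parallel to $\nabla f_1(\delta)$. The equality $\nabla f_1(\delta)=v$ would force $\delta=(\rho,0)$ or $(0,\rho)$, and neither is parallel to $v$. Thus $\nabla F(0)\ne0$, however large $Z$ is.

## 6 Conclusion

Under a heterogeneity margin, the momentum-guided perturbation of FedWMSAM solves each client's own worst-case problem. This leaves a bias with respect to the training loss, but it makes the method exact for the federated min–max objective. For that objective, the perturbation can be paid for as variance once client gradients exceed $2L\rho$. Below this threshold, no efficient algorithm is exact in general.

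## Appendix A: Convergence Proof and Analysis

### A.1 Notations and Definitions

For $M\in(L,2L]$, define
$$\Phi_i(x)=\max_{\|\delta\|\le\rho}\Big\{f_i(x+\delta)+\tfrac M2(\rho^2-\|\delta\|^2)\Big\},\qquad\Phi=\frac1N\sum_i\Phi_i .$$
Since $F\le\Phi\le F+L\rho^2$, we have $\Phi(x^0)-\inf\Phi\le\Delta$. Write
$$h_i=\nabla\Phi_i,\qquad h=\nabla\Phi,\qquad\bar L=L/\mu,\qquad\Lambda=\gamma\bar L,\qquad p=S/N.$$

We imagine that every client computes $\hat h_i$ in every round, independently of $\mathcal P_r$, and that only sampled clients report it. For a random sequence $Y_r$, put
$$|Y|=\Big(\frac1R\sum_{r<R}\mathbb E\|Y_r\|^2\Big)^{1/2}.$$
For client-indexed sequences, the expectation also averages over $i$. Define
$$Q=|\hat h_i^r-h_i(x^r)|,\qquad V=|c_i^r-h_i(x^r)|,\qquad H=|h(x^r)|,$$
$$W=|g^r-h(x^r)|,\qquad E=|g^{r+1}-h(x^r)|,\qquad D=|g^{r+1}|.$$
These quantities are finite because every update grows at most linearly. Update (4) can be written as
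$$g^{r+1}=(1-\alpha_r)g^r+\alpha_rZ_r,\qquad Z_r=\bar c^r+\frac1S\sum_{i\in\mathcal P_r}(\hat h_i^r-c_i^r).$$

### A.2 Preliminary Lemmas

**Lemma 1.**

(a) *The vector $h_i(x)$ is the unique fixed point of the $(1-\mu)$-contraction $c\mapsto\nabla f_i(x+T(c))$. The map $h_i$ is $\bar L$-Lipschitz, and $\|h_i-\nabla f_i\|\le L\rho$.*

(b) *If $\|h_i(x)\|\ge M\rho$, then $F_i(x)$ has a unique maximizer and $\partial F_i(x)=\{h_i(x)\}$.*

(c) *We always have $\|\partial F\|\le\|h\|+2\Psi_M$. If $\zeta\ge2M\rho$, then $\|\partial F\|\le3\|h\|$.*

*Proof.* (a) The problem defining $\Phi_i$ is strongly concave. The vector $T(c)$ is the projection of $c/M$ onto the ball, so the optimality condition is $\delta=T(\nabla f_i(x+\delta))$. By uniqueness of the maximizer, $\Phi_i$ is differentiable and $h_i(x)=\nabla f_i(x+\delta)$. This also gives $\|h_i-\nabla f_i\|\le L\rho$.

Since $T$ is $1/M$-Lipschitz, the stated map contracts by $L/M=1-\mu$. Moreover,
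$$\|h_i(x)-h_i(x')\|\le L\|x-x'\|+(1-\mu)\|h_i(x)-h_i(x')\|,$$
which gives the Lipschitz bound.

(b) The maximizer $\delta=T(h_i(x))$ lies on the sphere, where the penalty is zero. The penalty is nonnegative on the ball. Hence $f_i(x+\delta')<f_i(x+\delta)$ for every other feasible $\delta'$.

(c) Suppose $\|h_i(x)\|<M\rho$. Let $\delta^*$ be a maximizer for $F_i(x)$, and put $v=\nabla f_i(x+\delta^*)$. First-order optimality gives $v=0$ or $\delta^*=\rho\,\mathrm n(v)$. If $\|v\|\ge M\rho$, then $v$ would be a second fixed point in (a). Thus $\|v\|<M\rho$.

With $s=\nabla f_i(x)$, the parallelogram law gives
$$\|v-s/2\|^2=\tfrac12\|v\|^2+\tfrac12\|v-s\|^2-\tfrac14\|s\|^2\le M^2\rho^2-\tfrac14\|s\|^2 .$$
The same bound holds with $h_i(x)$ in place of $v$. So $\partial F_i(x)$ lies within $2\psi_M(\|s\|)$ of $h_i(x)$. By (b), this is also true when $\|h_i(x)\|\ge M\rho$. Averaging over $i$ proves the first claim.

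If $\zeta\ge2M\rho$, then either $\Psi_M(x)=0$ or $\|\nabla f(x)\|\ge2M\rho$. In the second case $\|h(x)\|\ge L\rho$, so $\|\partial F(x)\|\le\|h(x)\|+2L\rho\le3\|h(x)\|$. ∎

**Lemma 2 (Descent).** *We have $\|h(x^0)\|^2\le2\bar L\Delta$. If $\Lambda\le1/2$, then*
$$H^2+\tfrac12D^2\le\frac{2\Delta}{\gamma R}+E^2 .$$

*Proof.* The first claim follows by taking one gradient step of length $1/\bar L$ on $\Phi$. For the second, smoothness gives
$$\Phi(x^{r+1})\le\Phi(x^r)-\tfrac\gamma2\|h(x^r)\|^2-\tfrac\gamma2(1-\Lambda)\|g^{r+1}\|^2+\tfrac\gamma2\|g^{r+1}-h(x^r)\|^2 .$$
Take expectations and sum over $r$. ∎

**Lemma 3 (Tracking).** *Let $t\in(0,1]$. Suppose*
$$\mathbb E\|B_r\|^2\le(1-t)\mathbb E\|A_r\|^2+t\,y_r^2,\qquad\|A_{r+1}-B_r\|\le\Lambda\|g^{r+1}\|,$$
*and put $y^2=\frac1R\sum_{r<R}y_r^2$. Then*
$$\max\{|A|,|B|\}\le y+\frac{3\Lambda D}t+\sqrt{\frac{\mathbb E\|A_0\|^2}{tR}}.$$

*Proof.* We have $|B|^2\le(1-t)|A|^2+ty^2$. The claim is immediate if $|A|\le y$, so assume $|A|>y$. Then $|B|\le|A|$.

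Put $n=\Lambda D$ and $I=\mathbb E\|A_0\|^2/R$. Minkowski's inequality gives
$$|A|^2\le I+(|B|+n)^2\le I+(1-t)|A|^2+ty^2+2n|A|+n^2 .$$
Hence $(|A|-n/t)^2\le y^2+I/t+2n^2/t^2$. Take square roots. ∎

Apply Lemma 3 to $A_r=c_i^r-h_i(x^r)$ and $B_r=c_i^{r+1}-h_i(x^r)$. Each correction is refreshed with probability $p$, so
$$V\le Q+\frac{3\Lambda D}p+\sqrt{\frac{V_0}{pR}},\qquad V_0=\frac1N\sum_i\mathbb E\|c_i^0-h_i(x^0)\|^2 .\tag{6}$$

### A.3 Proof of Convergence for FedWMSAM

Take $M=2L$ and assume the hypotheses of Theorem 1. The next lemma shows that the perturbation error is *relative*: apart from the term in $\tilde\sigma$, it vanishes with the state error and with $h$.

**Lemma 4.** *Condition on the start of a round, evaluate $h_i$ and $h$ at the current model $x$, and put*
$$X_i=\|c_i-h_i\|+\|\bar c-h\|+\|g-h\|+\|h\|.$$
*Then $(\mathbb E\|\bar G_K-h_i\|^2)^{1/2}\le2\tilde\sigma/\sqrt K+X_i/16$.*

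*Proof.* Let $\kappa=2L\rho/(\zeta-L\rho)\le2/39$. We first show that every $w$ satisfies
$$\|\nabla f_i(x+\rho\,\mathrm n(w))-h_i\|\le\kappa\max\{\|w-h_i\|,\|h\|\}.\tag{7}$$
There are two cases.

- If $\|\nabla f_i(x)\|\ge\zeta$, then $\|h_i\|\ge\zeta-L\rho\ge M\rho$, so $h_i=\nabla f_i(x+\rho\,\mathrm n(h_i))$. Now use $\|\mathrm n(w)-\mathrm n(h_i)\|\le2\|w-h_i\|/\|h_i\|$.
- Otherwise $\|\nabla f(x)\|\ge\zeta$, so $\|h\|\ge\zeta-L\rho$. The left side of (7) is at most $2L\rho\le\kappa\|h\|$.

For $b\ge1$, equation (5) gives $\|w_b-h_i\|\le\|\bar G_b-h_i\|+X_i$. Also
$$y_b-x=-\eta b\big[\alpha(\bar G_b-c_i+\bar c)+(1-\alpha)g\big],$$
so $\|y_b-x\|\le\eta K(\|\bar G_b-h_i\|+X_i)$. Since $\kappa+\eta KL\le1/17$, inequality (7) and smoothness yield
$$\big\|\mathbb E[G_b\mid G_0,\dots,G_{b-1}]-h_i\big\|\le\tfrac1{17}\big(\|\bar G_b-h_i\|+X_i\big).$$
At $b=0$ this bias is at most $X_i/17$ for the warm start, by (7). For any other choice it is at most $2L\rho$.

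Let $e_b=(\mathbb E\|\bar G_b-h_i\|^2)^{1/2}$. The centered noises are martingale differences, so Minkowski's inequality gives
$$e_b\le\frac{\tilde\sigma}{\sqrt b}+\frac{X_i}{17}+\frac1{17b}\sum_{1\le j<b}e_j .$$
Using $\sum_{1\le j<b}j^{-1/2}\le2\sqrt b$, induction proves $e_b\le2\tilde\sigma/\sqrt b+X_i/16$. ∎

*Proof of Theorem 1.* The initialization gives $V_0\le\sigma_\rho^2$. Put
$$\mathsf r=\frac{\Lambda D}{\min\{a,p\}}+\frac{\tilde\sigma}{\sqrt K}+\frac{\sigma_\rho}{\sqrt{pR}}+\sqrt{\frac{L\Delta}{aR}}.$$
By (6), $V\le Q+O(\mathsf r)$.

The vector $Z_r-h(x^r)$ is the sample mean of $\hat h_i-h_i$ minus the centered sample mean of $c_i-h_i$. Hence $|Z-h|\le Q+V$. Convexity and $\alpha_r\in[a,9a]$ give, on every sample path,
$$\|g^{r+1}-h(x^r)\|^2\le(1-a)\|g^r-h(x^r)\|^2+9a\|Z_r-h(x^r)\|^2 .$$
Lemma 3 with $t=a$ therefore yields
$$\max\{W,E\}\le3(Q+V)+O(\mathsf r)\le6Q+O(\mathsf r).$$

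Since $|\bar c-h|\le V$, Lemma 4 gives
$$Q\le\tfrac1{16}(2V+W+H)+O(\mathsf r)\le\tfrac12Q+\tfrac1{16}H+O(\mathsf r).$$
Thus $Q\le H/8+O(\mathsf r)$ and $E\le\frac34H+O(\mathsf r)$. It follows that $E^2\le\frac34H^2+O(\mathsf r^2)$. Lemma 2 now gives
$$\tfrac14H^2+\tfrac12D^2\le\frac{2\Delta}{\gamma R}+O(\mathsf r^2).$$
For small $c_0$, the $D^2$ term in $\mathsf r^2$ is absorbed on the left. Finally, use $L/a\le c_0/\gamma$ and Lemma 1(c). ∎

### A.4 Proof of Convergence for Algorithm 1

**Lemma 5.** *Let $\nu=\sigma_\rho^2/(\mu^2K)$. The output of Algorithm 1 satisfies*
$$\|\mathbb E\hat h_i-h_i(x)\|^2\le2^{-J}\nu,\qquad\mathbb E\|\hat h_i-h_i(x)\|^2\le14J\nu .$$

*Proof.* Extend the sequence $z_b$ to length $2^JK$, independently of $j$, and let $u_b=\mathbb E\|z_b-h_i(x)\|^2$. Then $u_1\le\sigma_\rho^2$. Lemma 1(a) and unbiasedness of the noise give
$$(1+\mu b)^2u_{b+1}\le(1+\mu(b-1))^2u_b+\sigma^2 .$$
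Telescoping and using $1+\mu(b-1)\ge\mu b$ shows that $u_b\le\sigma_\rho^2/(\mu^2b)$.

Averaging over $j$ gives $\mathbb E\hat h_i=\mathbb Ez_{2^JK}$, which proves the bias bound. Also $\mathbb E\|z_{2^kK}-z_{2^{k-1}K}\|^2\le6\nu2^{-k}$. The mean-square error is therefore at most
$$2\nu+2\sum_{k=1}^J2^k\cdot6\nu2^{-k}\le14J\nu .\qquad∎$$

*Proof of Theorem 2.* Put $s^2=14J\nu$ and $\beta^2=2^{-J}\nu$. The choice of $J$ gives $\beta^2\le\bar L\Delta/R$. Since $pR\ge1$, Lemma 5 and (6) give $V\le2s+3\Lambda D/p$.

Given the past, $Z_r$ has bias at most $\beta$ as an estimate of $h(x^r)$. Independence of the clients and sampling without replacement bound its variance by $\frac1{SN}\sum_i\mathbb E\|\hat h_i-c_i\|^2$. Splitting off the conditional mean and using convexity,
$$\mathbb E\|g^{r+1}-h(x^r)\|^2\le(1-\alpha)\mathbb E\|g^r-h(x^r)\|^2+\alpha\Big(\beta^2+\frac\alpha{SN}\sum_i\mathbb E\|\hat h_i^r-c_i^r\|^2\Big).$$
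Apply Lemma 3 with $t=\alpha$ and $y\le\beta+\sqrt{\alpha/S}\,(s+V)$. The condition $\alpha\le S/N^{2/3}$ is equivalent to $\sqrt{\alpha/S}/p\le1/\alpha$. Hence
$$E\le\beta+3s\sqrt{\frac\alpha S}+\sqrt{\frac{2\bar L\Delta}{\alpha R}}+\frac{6\Lambda D}\alpha .$$
The last term equals $D/2$, because $\Lambda=\alpha/12$. Square this bound using $(u+D/2)^2\le2u^2+D^2/2$, and apply Lemma 2:
$$H^2\lesssim\frac{\bar L\Delta}{\alpha R}+\frac{\alpha s^2}S .$$
Substituting $\alpha$ gives the stated rate for $H^2$. Both conclusions follow from Lemma 1(c). ∎

### A.5 Proof of the Lower Bound

*Proof of Theorem 3.* Rescale so that $L=\rho=1$, and write $\psi_i=\psi_L(\zeta_i)$. We choose $\tau>0$ small in terms of $\epsilon$, and set $N_0=\lceil\tau^{-5}\rceil$ and $c=\tau^4/8$. In this proof, constants in $O(\cdot)$ depend only on $\epsilon$.

**Step 1: the instance.** Let $e_1,\dots,e_d$ be the coordinate vectors. Draw $u$ uniformly from the unit sphere of $\operatorname{span}(e_{N+1},\dots,e_d)$, and define
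$$\pi(x)=\big(\langle u,x\rangle-\tau^2\|x\|\big)_+,\qquad f_i(x)=\tfrac\tau2\|x\|^2+\zeta_ix_i-\tfrac12x_i^2+\tfrac{1-\tau}2\pi(x)^2 .$$
The function $\pi^2/2$ is $C^1$, and its gradient vanishes outside the open convex cone $\{\pi>0\}$. Inside the cone, with $\hat x=x/\|x\|$, its Hessian is
$$(u-\tau^2\hat x)(u-\tau^2\hat x)^\top-\tau^2\frac{\pi(x)}{\|x\|}\big(I-\hat x\hat x^\top\big).$$
There $\|u-\tau^2\hat x\|\le1$ and $\pi(x)\le\|x\|$, so this matrix lies between $-\tau^2I$ and $I$.

Integrating along segments shows that each $f_i$ is $1$-smooth. It also shows that $f$ is strongly convex with modulus $\tau-1/N-\tau^2\ge\tau/2$. We have $\|\nabla f_i(0)\|=\zeta_i$ and $\|\nabla f(0)\|\le2\tau^2$. Finally, $F(0)\le5/2$ and $\inf F\ge\inf f\ge-4\tau^3$, so $\Delta\le4$.

**Step 2: the direction stays hidden.** Run the algorithm on the instance with $\pi$ deleted. Its queries and output are independent of $u$.

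For a uniform unit vector in dimension $n$, the cap at height $t$ has measure at most $e^{-nt^2/2}$ [19, Lemma 2.2]. So each query or output $z$ violates $|\langle u,z\rangle|\le\tau^2\|z\|$ with probability at most $2e^{-2cd}$. Except with probability $4e^{-cd}$, none violates it. On this event the run on the true instance is identical, and every $x$ within distance $c$ of the output satisfies
$$|\langle u,x\rangle|\le\tau^2(\|x\|+2).$$

Fix such an $x$ and put $q=\tau x$. If $\|q\|>4/\epsilon$, strong convexity gives $\|\nabla f(x)\|>1/\epsilon\ge2$. Every subgradient of $F$ then has norm at least one, and both claims hold. Assume from now on that $\|q\|\le4/\epsilon$.

**Step 3: the clients' maximizers.** For $\|\delta\|\le1$, write $\delta=se_i+tu+\delta^\perp$, with $\delta^\perp$ orthogonal to $e_i$ and $u$. We have $\langle u,x\rangle=O(\tau)$ and $\tau^2\|x+\delta\|=O(\tau)$. Therefore $\pi(x+\delta)=t_++O(\tau)$, and
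$$\nabla f_i(x+\delta)=q+(\zeta_i-x_i-s)e_i+t_+u+O(\tau).\tag{8}$$

Call client $i$ *good* if $|x_i|\le\tau$. At most $\|x\|^2/\tau^2=O(\tau^{-4})$ clients are not good, which is an $O(\tau)$ fraction. For a good client, (8) at $\delta=0$ gives $\|\nabla f_i(x)\|\ge\zeta_i-O(\tau)$. This proves claim 2.

For a good client, let $q^\perp$ be the part of $q$ orthogonal to $e_i$ and $u$. Then $\|q-q^\perp\|=O(\tau^2)$. Up to an additive constant and a uniform $O(\tau)$ error, $f_i(x+\delta)$ equals
$$P(\delta)=\langle q^\perp,\delta^\perp\rangle+\zeta_is-\tfrac12s^2+\tfrac12t_+^2 .$$
Writing $t_-=(-t)_+$ and expanding the squares gives
$$\tfrac12+\tfrac14\zeta_i^2+\tfrac12\|q^\perp\|^2-P(\delta)=\tfrac12(1-\|\delta\|^2)+(s-\zeta_i/2)^2+\tfrac12\|\delta^\perp-q^\perp\|^2+\tfrac12t_-^2 .\tag{9}$$

Suppose $\|q\|\le\psi_i$. The four terms on the right are nonnegative, and all vanish at
$$s=\zeta_i/2,\qquad\delta^\perp=q^\perp,\qquad t=\big(\psi_i^2-\|q^\perp\|^2\big)^{1/2}.$$
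Each term is therefore $O(\tau)$ at every maximizer of $f_i(x+\cdot)$. Since $t_+^2=\|\delta\|^2-s^2-\|\delta^\perp\|^2-t_-^2$, every maximizer satisfies
$$t_+\ge\sqrt{(\psi_i^2-\|q\|^2)_+}-O(\tau^{1/4}).\tag{10}$$
This inequality is trivial when $\|q\|>\psi_i$.

**Step 4: averaging.** The terms along $e_i$ in (8) are mutually orthogonal across clients. Their average has norm at most $(3\sqrt N+\|x\|)/N=O(\tau)$.

By (8) and (10), which are preserved under convex combinations, every $v\in\partial F(x)$ has the form
$$v=q+\bar t\,u+O(\tau),\qquad\bar t\ge\frac1N\sum_i\sqrt{(\psi_i^2-\|q\|^2)_+}-O(\tau^{1/4}).$$
As $\langle q,u\rangle=O(\tau^2)$, we obtain $\|v\|\ge(\|q\|^2+\bar t^2)^{1/2}-O(\tau)$.

If all $\psi_i$ are equal, this is at least $\psi_1-O(\tau^{1/4})$. In general, $\sqrt{(\psi_i^2-\|q\|^2)_+}\ge\psi_i-\|q\|$, so
$$\|v\|\ge\frac{\|q\|+\bar t}{\sqrt2}-O(\tau)\ge\frac1{\sqrt2N}\sum_i\psi_i-O(\tau^{1/4}).$$
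Taking $\tau$ small proves claim 1. ∎

*Proof of Corollary 1.* Fix $t<2L\rho$. Apply Theorem 3 with small $\epsilon$, all $\zeta_i=t+\epsilon L\rho$, and large $d$. With positive probability, both its conclusions and the assumed guarantee hold.

The guarantee implies $\|\nabla f(x)\|\le L\rho+\epsilon'+\sup\omega\le L\rho/\epsilon$. Claims 1 and 2 then give
$$\psi_L(t+\epsilon L\rho)-\epsilon L\rho\le\epsilon'+\omega(t)+\epsilon\sup\omega .$$
Let $\epsilon,\epsilon'\to0$.

For the converse, return a uniformly random iterate in Theorem 2 and apply Markov's inequality. The functions $\psi_M$ converge uniformly to $\psi_L$ as $M\downarrow L$, so the difference can be absorbed into $\epsilon'$. ∎

*Proof of Proposition 1.* For convex $f_i$, the function $\delta\mapsto\frac M2\|\delta\|^2-f_i(x+\delta)$ is convex and $M$-smooth. If $\|h_i(x)\|<M\rho$, its gradient vanishes at $\delta=h_i(x)/M$. Hence $\|\nabla f_i(x)\|\le M\|\delta\|<M\rho$.

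Lemma 1(b) therefore applies to every client with $\|\nabla f_i(x)\|\ge M\rho$. For every other client, $\partial F_i(x)$ lies within $2L\rho$ of $h_i(x)$. Combine this with the bound on $H$ in the proof of Theorem 2.

For the lower bound, delete $-x_i^2/2$ from the instance. Each $f_i$ is then convex, because $\tau\ge\tau^2$. The coefficient of $e_i$ in (8) becomes $\zeta_i$, and $P$ loses the term $-s^2/2$. Identity (9) holds with $\frac12\zeta_i^2$ in place of $\frac14\zeta_i^2$, and with $\frac12(s-\zeta_i)^2$ in place of $(s-\zeta_i/2)^2$. Its right side now vanishes at $s=\zeta_i$, and the remaining steps apply with $\psi_i=(1-\zeta_i^2)^{1/2}$. ∎

### A.6 Comparison of Convergence Rates

| Result | Objective measured | Guarantee at fixed $\rho$ |
|---|---|---|
| FedSMOO, as stated in [6] | $f$ | Squared floor $O(L^2\rho^2)$ |
| FedVSSAM [9] | $f$, at perturbed iterates | Stated rate needs $\rho\lesssim L^{-1}(SKR)^{-1/4}$ |
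| Small maximization domain [11] | Exact maximum | Accuracy limited by the radius |
| Theorem 1 | $F$ | No floor if $\zeta\ge40L\rho$, with exact gradients and warm start |
| Theorem 2 | $F$ | No floor if $\zeta>2L\rho$; otherwise $2\Psi_M$ |
| Theorem 3 | $F$ | Beating $\psi_L$ needs $e^{\Omega(d)}$ queries |

## Appendix B: Limitation Analysis

**Constants.** A factor of two separates the residuals in Corollary 1. The constant 40 in Theorem 1 is not optimized, and we reach the threshold $2L\rho$ only with Algorithm 1. Sharpness refers to the pointwise gradient norms in $\Psi_L$. We do not show that the uniform condition $\zeta>2L\rho$ is necessary, or that the factor $N^{2/3}/S$ is optimal.

**Algorithmic scope.** The main text of [1] gives a different correction update from its appendix, and we analyze only the latter. Algorithm 1 needs a bound on $L$ and an initial pass over all clients. Occasionally a client runs as many as $2^JK$ steps.

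**Statistical scope.** The results concern optimization over Euclidean balls. We make no claim about generalization and report no experiments.
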